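# THE PROJECTION PROBLEM ON A WEAKLY CONVEX SET BEYOND THE LIPSCHITZ THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q\subset\mathbb R^m$ be closed and globally weakly convex with constant $\rho$. The projection on $Q$ is locally Lipschitzian at distances less than $1/\rho$, and a sphere shows that this bound cannot be improved. We prove that the part of $Q$ in a ball of radius less than $2/(\sqrt3\rho)$ carries at most one independent reduced homology class, over any field, which survives in a concentric ball exceeding an explicit radius. Both radii are best possible. If all of $Q$ lies in the first ball, then $Q$ is either a Lipschitzian retract of $\mathbb R^m$ or homotopy equivalent to a sphere.

**Key words.** weak convexity, positive reach, nonlinear programming, sphere theorem

**AMS subject classifications.** 90C31, 49J52, 52A30, 55P15

## 1. Introduction

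This paper concerns the problem

$$P(\alpha)\qquad \text{minimize } f(x,\alpha)\quad\text{subject to } g(x,\alpha)\in Q,\ x\in U,$$

where $Q\subset\mathbb R^m$ is weakly convex with constant $\rho$, and above all its model case

$$R(\alpha)\qquad \text{minimize } \tfrac12\|x-\alpha\|^2\quad\text{subject to } x\in Q.$$

Cornet and Vial (1986) proved, under smoothness and regularity assumptions, that a solution of $P(\alpha)$ is locally unique and Lipschitzian in $\alpha$ when the ratio $\rho\|\lambda\|\,\|Dg\|^2/c$ is less than one. Here $\lambda$ is the multiplier and $c$ is the constant of their second order condition. For $R(\alpha)$ the ratio is $\rho\|x-\alpha\|$. Their Remark 3 shows that the bound is sharp: if $Q$ is the exterior of a ball centered at $\alpha$, the ratio equals one and the solutions form a sphere.

We ask whether this example is the only way in which the theory fails, and for which values of the ratio this remains so. Past the threshold, an individual minimizer may be destroyed by an arbitrarily small perturbation. We therefore count the components and cycles of a sublevel set which are still present at a higher level.

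Our answer, for sets which are weakly convex in the global sense of §2, is the following. As long as the ratio $t$ is less than $2/\sqrt3$, at most one reduced homology class, all degrees taken together, survives beyond the level

$$\tau^*(t)=1+\frac t2-\sqrt{1-\frac{3t^2}{4}}=2t-1+O\big((t-1)^2\big).$$

The transition is abrupt. Two classes can survive at the levels below $\tau^*(t)$, and exponentially many, in terms of the dimension, at the levels below $2t-1$. When the sublevel set is all of $Q$, the conclusion holds for the homotopy type: either the projection extends from a neighborhood of $Q$ to a Lipschitzian retraction of the whole space, or $Q$ is a homotopy sphere.

Let us relate this to earlier work. The sets we consider are those of Vial (1983), that is, the sets of reach at least $1/\rho$ of Federer (1959); see also Poliquin, Rockafellar and Thibault (2000). It goes back to Federer that such a set is contractible if it lies in a ball of radius less than $1/\rho$; see Rataj and Zajíček (2017).

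The closest result beyond that radius is due to Petrunin (2024). He proved that a smooth closed connected submanifold with normal curvatures at most $\rho$, lying in a ball of radius less than $2/(\sqrt3\rho)$, is homeomorphic to a sphere. Chodosh and Li (2026) obtained a diffeomorphism. Their hypothesis is local and their conclusion is finer than ours, so our results do not contain theirs. On the other hand, their proofs use the exponential map or the curvature tensor of a closed manifold, whereas a weakly convex set may have a boundary, corners and parts of different dimensions. We know of no earlier sphere theorem for such sets, and of no earlier version for sublevel sets, even in the smooth case.

We take from Petrunin the observation that the ball contains no three points at mutual distances $2/\rho$ or more. We use it to cover the pairs of feasible points by two open sets. On the first, each point can be moved to the other. On the second, one point can be moved to an "antipode" of the other. A cup product then vanishes. This last device is that of Farber (2003), and Grant, Lupton and Oprea (2013) used it to show that spaces of topological complexity one are odd-dimensional spheres. The antipode allows us to treat spheres of both parities, and inclusions as well as spaces.

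The results are stated in §2, with a consequence for $P(\alpha)$. They are proved in §3.

## 2. Statement of the main theorem and some consequences

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, $d_Q$ for the distance to $Q$, and $N_Q(y)$ for the normal cone of Clarke (1975).

**Definition 1.** A closed set $Q\subset\mathbb R^m$ is *globally weakly convex* with constant $\rho>0$ if, for all $y,y'\in Q$ and all $\lambda\in N_Q(y)$,

$$\langle\lambda,y'-y\rangle\le\frac\rho2\,\|\lambda\|\,\|y'-y\|^2. \tag{2.1}$$

For a unit normal $\lambda$, this says that $B(y+\lambda/\rho,1/\rho)$ does not meet $Q$. It is the definition of Cornet and Vial with the neighborhood taken to be the whole space. A global hypothesis is needed for our question, since every finite set is locally weakly convex with constant zero.

**Assumption A.0.** $Q$ is a nonempty closed subset of $\mathbb R^m$, globally weakly convex with constant $\rho>0$, and $\alpha\in\mathbb R^m$.

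The sublevel sets of $R(\alpha)$ are

$$S(t)=\{x\in Q\mid \rho\|x-\alpha\|\le t\},\qquad S(\infty)=Q.$$

Fix any field. We denote by $\tilde H(X)$ the reduced singular homology of $X$ over this field, summed over all degrees, with $\tilde H(\emptyset)=0$. The *rank* of a continuous mapping is the rank of the linear mapping it induces on $\tilde H$. For $t\le\tau\le\infty$, let

$$r(t,\tau)=\text{rank of the inclusion } S(t)\subset S(\tau).$$

Thus $r(t,\tau)$ counts the independent cycles at level $t$ which do not bound at level $\tau$, the class of a single point being excluded. For $t<1$ it is zero, by Lemma 3.1 below. For the exterior of $B(\alpha,1/\rho)$ it is one whenever $t\ge1$.

**Theorem 2.1.** *Assume* (A.0).

(i) *If $1\le t<2/\sqrt3$ and $\tau>\tau^*(t)$, then $r(t,\tau)\le1$.*

(ii) *If the complement of $Q$ is convex, then $r(t,\tau)\le1$ for all $t\ge1$ and all $\tau>2t-1$.*

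*Neither level can be lowered. More precisely:*

(iii) *If $1<t<2/\sqrt3$ and $t\le\tau<\tau^*(t)$, there are $Q\subset\mathbb R^2$ and $\alpha$ satisfying* (A.0) *with $r(t,\tau)\ge2$.*

(iv) *If $1<t\le\tau<2t-1$ and $k\ge1$, there are $Q\subset\mathbb R^{2k}$, with convex complement, and $\alpha$ satisfying* (A.0) *with $r(t,\tau)\ge2^k$.*

*Remark 1.* For $1\le t<2/\sqrt3$ one has

$$\tau^*(t)-(2t-1)=\frac{3(t-1)^2}{2-3t/2+\sqrt{1-3t^2/4}}\ge0.$$

For reverse convex constraints, the best bound independent of the dimension thus falls from infinity to one exactly at $\tau=2t-1$. For general sets it does so within the interval $[2t-1,\tau^*(t)]$. We do not determine the largest rank inside this interval.

The first consequence is a sphere theorem.

**Theorem 2.2.** *Assume* (A.0) *and $Q\subset\bar B(\alpha,t/\rho)$, where $1\le t<2/\sqrt3$.*

(i) *Suppose that some $p\in Q$ satisfies $\rho\|x-p\|\le\sqrt3\,t$ for all $x\in Q$. Then there is a retraction of $\mathbb R^m$ onto $Q$, Lipschitzian with constant $20/(2-\sqrt3\,t)$, which coincides with the projection where $d_Q\le1/(4\rho)$.*

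(ii) *If there is no such $p$, then $Q$ is homotopy equivalent to a sphere of some dimension $j\ge0$. In particular, it is not a retract of $\mathbb R^m$.*

*Remark 2.* The constant $2/\sqrt3$ is best possible in Theorems 2.1(i) and 2.2. Take $\rho=1$. The three vertices of an equilateral triangle of side 2 satisfy (2.1) and lie at distance $2/\sqrt3$ from the center.

A connected example is the Veronese surface, which is also extremal in Petrunin (2024). It is the projective plane $\{\sqrt2\,vv^T\mid v\in\mathbb R^3,\ \|v\|=1\}$ in the space of symmetric matrices, and it lies at distance $2/\sqrt3$ from $\sqrt2I/3$. A normal $\lambda$ at $y=\sqrt2vv^T$ has $v$ as an eigenvector. If $y'$ corresponds to $v\cos\omega+w\sin\omega$, where $w$ is a unit vector orthogonal to $v$, then

$$\langle\lambda,y'-y\rangle=\sqrt2\,\sin^2\omega\,\langle\lambda,ww^T-vv^T\rangle\le2\|\lambda\|\sin^2\omega=\tfrac12\|\lambda\|\,\|y'-y\|^2 .$$

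The next result shows that the earlier a class which survives in $Q$ appears, the longer it remains the only one.

**Theorem 2.3.** *Assume* (A.0). *If $1\le s<2/\sqrt3$ and $r(s,\infty)\ge1$, then*

$$r(t,\infty)=1\qquad\text{for } s\le t<\sqrt3-\sqrt{s^2-1}.$$

*For each such $s$, the upper bound on $t$ is best possible.*

In particular, if such a class appears exactly at the threshold $s=1$, no second one appears before the ratio $\sqrt3$.

We now return to $P(\alpha)$. The parameter is fixed and omitted from the notation. The quantity $\kappa$ below is the ratio of Cornet and Vial, with the bounds required on all of $U$.

**Corollary 2.4.** *Let $Q$ be as in* (A.0), *let $U\subset\mathbb R^n$ be open and convex, and let $f,g$ be twice continuously differentiable. Let $x^0$ be feasible and let $L=f+\langle\lambda^0,g\rangle$ satisfy $\nabla L(x^0)=0$. Suppose that $D^2L\ge cI$ and $\|Dg\|\le\ell$ on $U$, with $c,\ell>0$, and that*

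$$\kappa=\rho\|\lambda^0\|\,\ell^2/c<2/\sqrt3 .$$

*Let $F$ be the feasible set and $F_0=\{x\in F\mid f(x)\le f(x^0)\}$. Then $g:F_0\to Q$ has rank at most one. If moreover $U=\mathbb R^n$ and $g$ is affine and onto, the inclusion $F_0\subset F$ has rank at most one.*

*Proof.* Let $x\in F_0$, $y=g(x)$ and $y^0=g(x^0)$. Then

$$\langle\lambda^0,y-y^0\rangle\ge L(x)-L(x^0)\ge\frac c2\|x-x^0\|^2\ge\frac{c}{2\ell^2}\|y-y^0\|^2 .$$

Hence $g(F_0)\subset\bar B(y^0+\ell^2\lambda^0/c,\ \kappa/\rho)$, and Theorem 2.1(i) applies with $t=\max\{1,\kappa\}$ and $\tau=\infty$. In the affine case, $g:F\to Q$ is a homotopy equivalence. ∎

Theorem 2.1 rests on the following property of convex hulls, in which no regularity is assumed.

**Proposition 2.5.** *Let $X$ be any subset of the unit sphere of $\mathbb R^m$ and let $0<c<1/2$. Then the inclusion of $X$ in*

$$C=\operatorname{conv}(X)\setminus\bar B(0,c)$$

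*has rank at most one. For $c=1/2$ and $m=2k$, the rank can be $2^k$.*

## 3. Proofs

After a translation and a change of scale, we may suppose that $\alpha=0$ and $\rho=1$. We need three lemmas. The first is classical.

**Lemma 3.1.** *Assume* (A.0).

(a) *Every $z$ with $d_Q(z)<1$ has a unique projection $\pi(z)$ on $Q$. For $\delta<1$, the mapping $\pi$ is Lipschitzian with constant $1/(1-\delta)$ on $\{d_Q\le\delta\}$.*

(b) *If $x\in Q$ and $\|x-z\|<1$, the projection of the segment $[x,z]$ is a path from $x$ to $\pi(z)$ in $Q\cap\bar B(z,\|x-z\|)$.*

(c) *If $x,y\in Q$ and $\|x-y\|<2$, the projection of $[x,y]$ is a path from $x$ to $y$ in $Q$, contained in the closed ball with diameter $[x,y]$.*

*These paths depend continuously on the endpoints of the segments.*

*Proof.* Let $y,y'$ be projections of $z,z'\in\{d_Q\le\delta\}$. Then $z-y\in N_Q(y)$ and $z'-y'\in N_Q(y')$. Adding the two inequalities (2.1) gives

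$$\langle z-z',y-y'\rangle\ge(1-\delta)\|y-y'\|^2,$$

which proves (a). For $w\in[x,z]$ one has $d_Q(w)\le\|w-x\|<1$ and

$$\|\pi(w)-z\|\le\|w-x\|+\|w-z\|=\|x-z\|.$$

This proves (b). For (c), apply (b) to $x$ and to $y$ with $z=(x+y)/2$. Continuity follows from (a). ∎

**Lemma 3.2.** *Let $\varphi,a:X\to W$ and $\psi:Y\to W$ be continuous mappings of topological spaces. Suppose that $X\times Y$ is the union of two open sets $V_1,V_2$ such that the mapping $(x,y)\mapsto\psi(y)$ is homotopic to $(x,y)\mapsto\varphi(x)$ on $V_1$, and to $(x,y)\mapsto a(x)$ on $V_2$. If $\psi$ has nonzero rank, then $\varphi$ has rank at most one.*

*Proof.* Let $u,v$ be homogeneous cohomology classes of $W$. The classes

$$\xi=\varphi^*u\times1-1\times\psi^*u,\qquad \eta=a^*v\times1-1\times\psi^*v$$

vanish on $V_1$ and on $V_2$ respectively. They therefore come from classes relative to these open sets. Their product comes from $H^*(X\times Y,V_1\cup V_2)=0$, so that

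$$0=\xi\eta=(\varphi^*u\cdot a^*v)\times1-\varphi^*u\times\psi^*v\pm a^*v\times\psi^*u+1\times\psi^*(uv).$$

Evaluate this on $z\times z'$, where $z\in\tilde H(X)$ and $z'\in\tilde H(Y)$ are homogeneous. The first and last terms give zero, because the class $1$ vanishes on reduced homology. With the convention that classes of different degrees pair to zero, we obtain

$$\langle u,\varphi_*z\rangle\,\langle v,\psi_*z'\rangle=\pm\,\langle v,a_*z\rangle\,\langle u,\psi_*z'\rangle. \tag{3.1}$$

Fix $z'$ and $v$ with $\langle v,\psi_*z'\rangle\ne0$. By (3.1), every homogeneous $u$ which annihilates $\psi_*z'$ also annihilates $\varphi_*z$. Over a field, cohomology is the dual of homology in each degree. Hence $\varphi_*z$ is a multiple of $\psi_*z'$, for every $z$. ∎

In what follows, $e_1,e_2,e_3$ are unit vectors of $\mathbb R^2$ with sum zero, and $T$ is the union of the three rays $\mathbb R_+e_i$.

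**Lemma 3.3.** *Let $Y$ be the set of unit vectors in the cone $T^k\subset\mathbb R^{2k}$, and let $X=-Y$. Then:*

(a) *$0\in\operatorname{conv}(Y)$, and $\langle x,y\rangle\le1/2$ for all $x\in X$, $y\in Y$;*

(b) *$\dim\tilde H(X)=2^k$;*

(c) *there is a continuous mapping $\chi:\mathbb R^{2k}\setminus T^k\to X$ with $\chi(tx)=x$ for all $x\in X$, $t>0$.*

*Proof.* The three points $(e_i,0,\dots,0)$ of $Y$ have sum zero. In each of the $k$ planar blocks one has $\langle x_l,y_l\rangle\le\|x_l\|\,\|y_l\|/2$, and (a) follows by the Cauchy–Schwarz inequality.

The set $X$ is the join of $k$ three-point sets. Its reduced homology is therefore, up to a shift of degree, the tensor product of $k$ spaces of dimension two. This gives (b).

The complement of $T$ consists of three open sectors, bisected by the vectors $-e_i$. Put $p(w)=-d_T(w)e_i$ on the sector containing $-e_i$, and $p(w)=0$ on $T$. Then $p$ is continuous, takes its values in $-T$, vanishes only on $T$, and equals $(\sqrt3/2)w$ on $-T$. Applying $p$ to each block and normalizing the resulting vector defines $\chi$. ∎

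**Proof of Proposition 2.5.** Cover $X\times X$ by the open sets

$$V_1=\{(x,y)\mid\|x+y\|>2c\},\qquad V_2=\{(x,y)\mid\langle x,y\rangle<-c\}.$$

They do cover it, since outside $V_2$ one has $\|x+y\|^2\ge2-2c>1>4c^2$.

The point of $[x,y]$ nearest to the origin is the midpoint. So $[x,y]\subset C$ whenever $(x,y)\in V_1$. If $\{x\}\times X\subset V_1$ for some $x$, then $X$ contracts to $x$ in $C$, and the rank is zero.

Otherwise the open sets $\{x\in X\mid\langle x,y\rangle<-c\}$, indexed by $y\in X$, cover $X$. Take a locally finite partition of unity $(\theta_y)$ subordinate to this cover, and put

$$a(x)=\sum_y\theta_y(x)\,y .$$

Then $a$ is continuous, $a(x)\in\operatorname{conv}(X)$ and $\langle x,a(x)\rangle<-c$. In particular $a(x)\in C$. If $(x,y)\in V_2$, every point $w$ of $[y,a(x)]$ satisfies $\langle x,w\rangle<-c$, so this segment lies in $C$ as well.

The two families of segments are the homotopies required in Lemma 3.2, with $Y=X$, $W=C$ and $\varphi=\psi$ the inclusion. Hence the rank is at most one.

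For $c=1/2$, take $X$ from Lemma 3.3. If $w\in\operatorname{conv}(X)$ is a nonnegative multiple of some $y\in Y$, then $\|w\|=\langle w,y\rangle\le1/2$. Thus $C$ misses $T^k$, and $\chi$ retracts $C$ onto $X$. The rank is therefore $2^k$. ∎

**Proof of Theorem 2.1.** (i) If $0\in Q$, then $S(t)$ is contractible by Lemma 3.1(c), since $t<2$. Suppose that $0\notin Q$. Put $\nu(x)=x/\|x\|$ and $X=\nu(S(t))$.

Choose $\gamma$ with

$$\tau^*(t)-1<\gamma<\min\{t/2,\ \tau-1\}.$$

Then $0<\gamma<1$ and $(\gamma-t/2)^2<1-3t^2/4$, that is, $t^2-t\gamma+\gamma^2<1$. We can therefore choose $c\in(0,1/2)$ such that the convex function $q(s)=s^2-2c\gamma s+\gamma^2$ is less than one at $s=t$. As $q(0)<1$, it is less than one on $[0,t]$. Consequently, for $x\in S(t)$ and every unit vector $e$,

$$\langle e,\nu(x)\rangle\ge c\quad\Longrightarrow\quad\|x-\gamma e\|^2\le q(\|x\|)<1. \tag{3.2}$$

Let $C$ be the set associated with $X$ and $c$ in Proposition 2.5. If $w\in C$, then $\langle\nu(w),w\rangle>c$. Since $w\in\operatorname{conv}(X)$, some $x\in S(t)$ satisfies $\langle\nu(w),\nu(x)\rangle>c$. By (3.2), $d_Q(\gamma\nu(w))<1$. Hence

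$$\Phi(w)=\pi(\gamma\nu(w))$$

is well defined and continuous on $C$, and $\|\Phi(w)\|<1+\gamma<\tau$. The composition

$$S(t)\xrightarrow{\ \nu\ }X\subset C\xrightarrow{\ \Phi\ }S(\tau)$$

has rank at most one by Proposition 2.5. It sends $x$ to $\pi(\gamma\nu(x))$. By (3.2) with $e=\nu(x)$ and Lemma 3.1(b), it is homotopic to the inclusion, through paths lying in $Q\cap B(\gamma\nu(x),1)\subset S(\tau)$. This proves (i).

(ii) We may suppose that $Q\ne\mathbb R^m$. The set $Z=\{z\mid B(z,1)\cap Q=\emptyset\}$ is closed, and it is convex because the complement of $Q$ is convex. We claim that

$$Q=\{x\mid d_Z(x)\ge1\}. \tag{3.3}$$

The inclusion of $Q$ in the right-hand side is clear. Let $x\notin Q$. If $d_Q(x)\ge1$, then $x\in Z$. If not, put $y=\pi(x)$ and $\lambda=(x-y)/\|x-y\|$. By (2.1), $y+\lambda\in Z$, and this point is at distance $1-d_Q(x)<1$ from $x$. This proves (3.3), and shows that $Z$ is nonempty.

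Let $h(e)=\sup_{z\in Z}\langle e,z\rangle$. By (3.3), for each unit vector $e$,

$$\{y\mid\langle e,y\rangle\ge h(e)+1\}\subset Q. \tag{3.4}$$

For $x\in S(t)$, let $z$ be its projection on $Z$ and put $n(x)=(x-z)/\|x-z\|$. The mapping $n$ is continuous, and

$$h(n(x))=\langle n(x),z\rangle\le\langle n(x),x\rangle-1\le t-1. \tag{3.5}$$

Since $r(t,\tau)$ is nonincreasing in $\tau$, we may take $\tau$ finite. Choose $c\in(0,1/2)$ with $t-1\le c(\tau-1)$, and let $C$ be associated with $X=n(S(t))$ and $c$. For $w\in C$, the sublinearity of $h$ and (3.5) give

$$h(w/\|w\|)\le(t-1)/c\le\tau-1.$$

By (3.4), the mapping $w\mapsto\tau w/\|w\|$ sends $C$ into $S(\tau)$. Thus $x\mapsto\tau n(x)$, from $S(t)$ to $S(\tau)$, factors through $X\subset C$ and has rank at most one. By (3.4) and (3.5), the segment $[x,\tau n(x)]$ lies in $S(\tau)$. So this mapping is homotopic to the inclusion, which proves (ii).

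(iii) Put $\gamma=\tau^*(t)-1$. Then

$$0<\gamma<t/2<1/\sqrt3,\qquad t^2-t\gamma+\gamma^2=1 .$$

Let $Q$ be the complement in $\mathbb R^2$ of the union of the three discs $D_i=B(\gamma e_i,1)$. The three points $v_i=-te_i$ belong to $S(t)$. As $\tau<1+\gamma$, the set $S(\tau)$ misses $T$. The points $v_i$ therefore lie in different components of $S(\tau)$, and $r(t,\tau)\ge2$.

It remains to verify (2.1). At a boundary point of $Q$ lying on only one of the three circles, the normal cone is the ray directed to the center of that circle, and (2.1) holds. The circles bounding $D_2$ and $D_3$ meet at $v_1$ and at $(t-\gamma)e_1$, and the latter point is in $D_1$. By symmetry, only the point $v=v_1$ is left to examine.

The normal cone at $v$ is generated by the unit vectors $n_j=\gamma e_j-v$, $j=2,3$. It is bisected by $e_1$, and its angle is less than $60^\circ$ because $\|n_2-n_3\|=\sqrt3\gamma<1$. We claim that

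$$v+sn\notin Q\quad\text{for all unit } n\in N_Q(v)\text{ and all } 0<s\le2. \tag{3.6}$$

For $s\le1$, the point lies in $D_2$, since $2\langle n,n_2\rangle>1\ge s$. For $1\le s\le2$, we use

$$\|v+sn-\gamma e_1\|^2=\|sn-(t+\gamma)e_1\|^2\le\|sn_2-(t+\gamma)e_1\|^2 .$$

The last expression is convex in $s$. It equals $3\gamma^2<1$ at $s=1$, and $1-3\gamma(t-2\gamma)<1$ at $s=2$. So the point lies in $D_1$, and (3.6) follows.

Now let $y\in Q$, with $w=y-v\ne0$. If $w\in N_Q(v)$, then $\|w\|\ge2$ by (3.6). Hence $\langle n,w\rangle\le\|w\|\le\|w\|^2/2$ for every unit normal $n$. If $w\notin N_Q(v)$, the maximum of $\langle n,w\rangle$ over the unit normals is attained at $n_2$ or $n_3$. It is at most $\|w\|^2/2$ because $y\notin D_2\cup D_3$. This proves (2.1).

(iv) Take $X,Y,\chi$ from Lemma 3.3, and put

$$\gamma=2(t-1),\qquad Z=\gamma\operatorname{conv}(Y),\qquad Q=\{x\mid d_Z(x)\ge1\}.$$

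The complement of $Q$ is convex. Outside $Z$, the function $d_Z$ is continuously differentiable with unit gradient. Hence the only unit normal at a boundary point $y$ of $Q$ is $z-y$, where $z$ is the projection of $y$ on $Z$. The ball $B(z,1)$ misses $Q$, so (2.1) holds.

For $x\in X$ and $z\in Z$ one has

$$\|tx-z\|\ge t-\langle x,z\rangle\ge t-\gamma/2=1.$$

Thus $tX\subset S(t)$. On the other hand, $Z$ contains the segments $[0,\gamma y]$, $y\in Y$, and $\tau<1+\gamma$. Hence $S(\tau)$ misses $T^k$. The composition

$$X\to tX\subset S(t)\subset S(\tau)\xrightarrow{\ \chi\ }X$$

is therefore defined, and it is the identity. It follows that $r(t,\tau)\ge2^k$. ∎

**Proof of Theorem 2.2.** (i) Put $\sigma(z)=\min\{1,\max\{0,4d_Q(z)-1\}\}$. On $\{d_Q\le1/2\}$, define

$$w(z)=(1-\sigma(z))\,\pi(z)+\sigma(z)\,p.$$

On this set, $\pi$ and $\sigma$ are Lipschitzian with constants 2 and 4, and $\|\pi(z)-p\|\le\sqrt3t<2$. So $w$ is Lipschitzian with constant 10, and $d_Q(w(z))\le\sqrt3t/2$. By Lemma 3.1(a), $\pi\circ w$ is Lipschitzian with constant $20/(2-\sqrt3t)$.

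This mapping equals $\pi$ where $d_Q\le1/4$, and equals $p$ where $d_Q=1/2$. Extend it by the value $p$ to the rest of $\mathbb R^m$. The constant is unchanged, because a segment joining the two regions meets $\{d_Q=1/2\}$.

(ii) We proceed in three steps. The standard facts of algebraic topology which we use can be found in Hatcher (2002).

*Step 1: $Q$ has the integral homology of a sphere.* By Lemma 3.1, $Q$ is a compact Euclidean neighborhood retract. It is therefore locally contractible, has finitely generated homology, and has the homotopy type of a CW complex.

Since $Q=S(t)$, Theorem 2.1(i) gives $\dim\tilde H(Q)\le1$ over every field. By the universal coefficient theorem, any torsion in the integral homology would produce two independent classes over some finite field. Hence the reduced integral homology is either zero, or $\mathbb Z$ in a single degree $j$.

We exclude the first case. For each $x\in Q$ there is $y\in Q$ with $\|x-y\|>\sqrt3t$. The identity

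$$\|y+\beta x\|^2=(1+\beta)\|y\|^2+\beta(1+\beta)\|x\|^2-\beta\|x-y\|^2, \tag{3.7}$$

with $\beta=1/2$, gives $d_Q(-x/2)\le\sqrt3t/2<1$. Thus $x\mapsto\pi(-x/2)$ is a continuous mapping of $Q$ into itself. At a fixed point we would have $\|x\|\le t/\sqrt3$, and then $\|x-y\|\le t+t/\sqrt3<\sqrt3t$, a contradiction. By the Lefschetz fixed point theorem, the reduced homology is not zero.

*Step 2: a cover by two sets.* Take $p_1,p_2\in Q$ with $\|p_1-p_2\|>\sqrt3t$. For three points of $\bar B(0,t)$, the sum of the three squared distances is at most $9t^2$. So every $x\in Q$ satisfies

$$\|x-p_1\|^2+\|x-p_2\|^2<6t^2<8 .$$

Hence the open subsets $O_l=Q\cap B(p_l,2)$, $l=1,2$, cover $Q$. Each is contractible in $Q$ by Lemma 3.1(c).

If $j=0$, then $Q$ has two components. They must be $O_1$ and $O_2$, and each is contractible in itself. This settles the case $j=0$.

Let $j\ge1$, so that $Q$ is connected. Let $G$ be its fundamental group and $\hat Q$ its universal cover. By lifting the contractions, we see that the preimage $\hat O_l$ of $O_l$ is $O_l\times G$, and that each sheet is contractible in $\hat Q$.

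It follows that $G$ is free, a fact due to Fox (1941). Indeed, the components of $\hat O_1$ and $\hat O_2$ form an open cover of $\hat Q$ whose nerve is a connected bipartite graph. For a cover by path connected open sets, the fundamental group of the space maps onto that of the nerve. So this graph is a tree, and $G$ acts freely on it.

*Step 3: the homotopy type.* If $j\ge2$, the free group $G$ has trivial abelianization, and so it is trivial. The theorems of Hurewicz and Whitehead then give a homotopy equivalence from the $j$-sphere to $Q$.

If $j=1$, then $G$ is infinite cyclic. Let $\zeta$ be a generator, and use integer coefficients. Fix $i\ge2$. The mappings $H_i(\hat O_l)\to H_i(\hat Q)$ are zero. The Mayer–Vietoris sequence therefore embeds $H_i(\hat Q)$, equivariantly, in

$$H_{i-1}(\hat O_1\cap\hat O_2)=M[\zeta,\zeta^{-1}],\qquad M=H_{i-1}(O_1\cap O_2).$$

On the other hand, the exact sequence of an infinite cyclic cover,

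$$H_i(\hat Q)\xrightarrow{\ \zeta-1\ }H_i(\hat Q)\longrightarrow H_i(Q)=0,$$

shows that every element of $H_i(\hat Q)$ is divisible by all powers of $\zeta-1$. No nonzero Laurent polynomial has this property, since multiplication by $\zeta-1$ increases by one the difference between the extreme exponents. Hence $H_i(\hat Q)=0$ for all $i\ge2$. Thus $\hat Q$ is contractible, and $Q$ is homotopy equivalent to a circle. ∎

**Proof of Theorem 2.3.** Put $b=\sqrt{s^2-1}$ and $\beta=(4-s^2-t^2)/(2t^2)$. The hypothesis $(t+b)^2<3$ is equivalent to $\beta t>b$. In particular $\beta>0$. In $S(t)\times S(s)$, consider the open sets

$$V_1=\{(x,y)\mid\|x-y\|<2\},\qquad V_2=\{(x,y)\mid\|y+\beta x\|<1\}.$$

They cover the product. Indeed, outside $V_1$, identity (3.7) gives

$$\|y+\beta x\|^2\le(1+\beta)s^2+\beta(1+\beta)t^2-4\beta=s^2-\beta^2t^2<1 .$$

If $\{x\}\times S(s)\subset V_1$ for some $x$, then $S(s)$ is contractible in $Q$ by Lemma 3.1(c), contrary to $r(s,\infty)\ge1$. So each $x\in S(t)$ occurs in a pair of $V_2$, and $a(x)=\pi(-\beta x)$ defines a continuous mapping from $S(t)$ to $Q$.

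Apply Lemma 3.2 to $a$ and the inclusions $\varphi:S(t)\to Q$ and $\psi:S(s)\to Q$. The homotopy on $V_1$ is given by Lemma 3.1(c), and the one on $V_2$ by Lemma 3.1(b). We obtain $r(t,\infty)\le1$. Equality holds because $r(t,\infty)\ge r(s,\infty)$.

Finally, let $Q\subset\mathbb R^2$ consist of the points $(1,-b)$, $(-1,-b)$ and $(0,\sqrt3-b)$. Their mutual distances are equal to 2, so (2.1) holds. Their norms are $s$, $s$ and $\sqrt3-b>s$. Hence $r(s,\infty)=1$ and $r(\sqrt3-b,\infty)=2$, and the bound is best possible. ∎
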